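# On the Price of Balanced Regularization in Autoencoders with Bounded Decoder Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

It has been argued that an autoencoder generates realistic samples only if it is *balanced*, meaning that it reconstructs $r$-dimensional data with only $r$ active latent dimensions. We quantify the cost of this requirement when the prior is Gaussian and the decoder's derivatives up to order $k$ are bounded by $L$. We consider densities on an $r$-cube that are at least $1/2$ and give mass $O(\delta^s)$ to cubes of side $\delta$. For these, the critical number of active dimensions is $\kappa_*=ks/(1-k(r-s))$, or infinity if the denominator is not positive. With $\kappa$ active dimensions, the worst-case total variation error stays above a constant for every $L$ if $\kappa<kr$. It has an explicit, sharp polynomial order in $L$ if $kr<\kappa<\kappa_*$, and it vanishes at a finite $L$ if $\kappa>\kappa_*$. The two boundary values are only partly settled. Consequently, exact Lipschitz generation of planar data can require any prescribed number $N\ge3$ of active dimensions, and for $k\ge2$ the class of bounded densities requires exactly $kr+1$. For $\kappa>kr$, even a deterministic encoder with perfect reconstruction can nearly match the prior. Our encoders need not be continuous, and the results concern representation rather than training.

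## 1. Introduction

Consider data $x\in\mathbb R^d$ drawn from a measure $\mu$ on an $r$-dimensional set. An autoencoder-based generative model consists of an encoder $q(z|x)$, a decoder $f$, and a prior $p=\mathcal N(0,I)$. New samples have the law $f_\#p$ of $f(z)$ for $z\sim p$. Such models are designed to meet two criteria:

(i) decoding the code of $x$ returns $x$;

(ii) the aggregate posterior $\bar q=\int q(\cdot|x)\,\mu(dx)$ is close to $p$.

Anonymous (n.d.) calls a model *balanced* if it meets (i) with as few informative latent dimensions as possible, and *under-regularized* if it uses more. That paper proves that affine variational autoencoders (VAEs) become balanced at every local minimum as the decoder variance vanishes, for data in an affine subspace. It also proves that a generic penalized autoencoder needs unbounded gradients to guarantee balance. It accepts this cost because it regards balance as a prerequisite for (ii): a deterministic code of $r$-dimensional data should occupy zero volume in more than $r$ dimensions. Later work extends the guarantee of minimal active dimension to nonlinear models (Zheng et al., 2022; Lu et al., 2025).

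We ask how far balance can take a model towards (i) and (ii), whatever energy function is used. We keep the data in an affine subspace, so that topology and curvature play no role. For decoders with $k$ bounded derivatives, and a data class with concentration exponent $s$ defined in Section 2, the number $\kappa$ of active dimensions separates three regimes:

- **Persistent error** ($\kappa<kr$). No derivative bound $L$ brings the worst-case sampling error below a fixed constant.
- **Polynomial error** ($kr<\kappa<\kappa_*$). The error has exact order $L^{-\alpha}$, and each redundant dimension increases $\alpha$.
- **Exact generation** ($\kappa>\kappa_*$). One finite $L$ suffices to meet (i) and (ii) exactly for the whole class.

Existing approximation theory does not show these transitions. In Wasserstein distance, growing networks approximate distributions on manifolds from $r+1$ inputs (Dahal et al., 2022), and even from fewer (Yang et al., 2022; Wang et al., 2025). The width exponent of Wang et al. is the same for every input dimension above $r$.

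Lower bounds for Lipschitz generators of multimodal data use Gaussian isoperimetry, which does not see the latent dimension (Tanielian et al., 2020; Salmona et al., 2022). Spectral obstructions to Lipschitz transport do see it (Milman, 2018), but supply no matching generator. Closest to our question, Issenhuth et al. (2023) find nearly optimal generators when there are at most $\kappa+1$ modes, and observe experimentally that too few latent dimensions hurt. Our thresholds arise when modes far outnumber latent dimensions.

Section 2 fixes the setting. Section 3 gives the lower bounds, and Section 4 gives the matching construction. Section 5 determines when the zero-volume argument for deterministic codes is valid. All proofs are in the supplementary material after the references.

## 2. Measuring the Price of Balance

Fix integers $r,k\ge1$, an exponent $0<s\le r$, and a constant $A\ge r+1$. Let $\mathcal P_s$ consist of the probability measures $\mu$ on $X=[0,1]^r$ with a density $\rho\ge1/2$ such that

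$$\mu(Q)\le A\,\delta^s\quad\text{for every dyadic cube $Q$ of side }\delta. \tag{1}$$

For $s=r$ this says $1/2\le\rho\le A$. Smaller $s$ permits tight clusters on a uniform background. The support is always the whole cube.

Let $\mathcal F_\kappa(L)$ consist of the maps $f:\mathbb R^\kappa\to\mathbb R^r$ whose weak partial derivatives of orders $0,\dots,k$ are bounded by $L$. Thus $k=1$ describes Lipschitz decoders. Allowing values in $\mathbb R^d$ would not help, since projecting onto the span of the data cannot increase the error. We study

$$\mathcal E_\kappa(L)=\sup_{\mu\in\mathcal P_s}\ \inf_{f\in\mathcal F_\kappa(L)}\mathrm{TV}(f_\#p,\mu).$$

This quantity also constrains criterion (ii). Under perfect reconstruction $f_\#\bar q=\mu$, so

$$\mathrm{TV}(\bar q,p)\ge \mathrm{TV}(f_\#p,\mu). \tag{2}$$

Only active dimensions count in (2). Suppose a block of latent coordinates is independent of $x$ and the other coordinates, as with pure noise or constants. By Fubini's theorem, we can freeze this block at a value that preserves perfect reconstruction. Deleting it then increases neither $L$ nor $\mathrm{TV}(\bar q,p)$. We therefore let $\kappa$ denote the number of active dimensions. Perfect reconstruction is possible with $\kappa=r$ and impossible with fewer, so **balanced means $\kappa=r$**.

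Define

$$\eta=\frac1k-(r-s)-\frac s\kappa,\qquad 
\kappa_*=\begin{cases}\dfrac{ks}{1-k(r-s)}&\text{if }k(r-s)<1,\\[2mm] \infty&\text{otherwise.}\end{cases}$$

Then $\kappa_*\ge kr$, and $\eta$ has the sign of $\kappa-\kappa_*$. When $\eta<0$, put

$$\alpha=\frac{r-s}{k|\eta|}=\frac{r-s}{k(r-s)+ks/\kappa-1}.$$

Unless stated otherwise, the positive constants $c,C,L_0$ depend only on $r,k,s,A,\kappa$.

## 3. Balanced Regularization and Unavoidable Sampling Error

**Theorem 1.**

*(a) If $\kappa<kr$, then $\mathcal E_\kappa(L)\ge c$ for every $L$.*

*(b) If $kr\le\kappa<\kappa_*$, then $\mathcal E_\kappa(L)\ge cL^{-\alpha}$ for $L\ge L_0$.*

*For each $L$, the bound is witnessed by a $C^\infty$ density.*

For $k\ge2$, balanced models fall under (a). For $k=1$, $r\ge2$ and $s<r$, they fall under (b) with $\alpha=r/(r-1)$. A balanced Lipschitz model with worst-case error $\varepsilon$ then needs a decoder slope of order at least $\varepsilon^{-(r-1)/r}$. So balance forces large gradients in the decoder itself, and no change of energy function can remove them.

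Part (b) builds on the observation of Tanielian et al. (2020) and Salmona et al. (2022) that a regular generator must spend prior mass passing between modes. Take $n=\delta^{-s}$ clusters of radius $\delta$. Separating their preimages in $\kappa$ dimensions requires walls of total area about $n^{1/\kappa}$ and thickness about $(\delta/L)^{1/k}$. The background around the clusters can absorb mass only about $\delta^{r-s}$. The ratio of required to available mass is $L^{-1/k}\delta^\eta$, which diverges as $\delta\to0$ exactly when $\kappa<\kappa_*$.

## 4. Sufficient Conditions for Exact Generation

Above $kr$ dimensions, this obstruction determines the answer.

**Theorem 2.** *Let $\kappa>kr$ and $L\ge L_0$. Every $\mu\in\mathcal P_s$ has a decoder $f\in\mathcal F_\kappa(L)$ and a stochastic encoder, not necessarily Gaussian, with perfect reconstruction and*

$$\mathrm{TV}(\bar q,p)=\mathrm{TV}(f_\#p,\mu)\le
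\begin{cases}CL^{-\alpha}&\text{if }\kappa<\kappa_*,\\ C\exp(-cL^{1/k})&\text{if }\kappa=\kappa_*,\\ 0&\text{if }\kappa>\kappa_*.\end{cases}$$

The construction starts from the nested cells that Whitney (1935) and Kaufman (1979) used to obtain maps with large sets of critical values. It also uses the familiar device of following a map on a Cantor set by a space-filling curve (see Keleti et al., 2014). These tools control the image of a map, whereas we need its distribution. We obtain this by designing walls whose image has a controlled density, and then compensating for that density with a fixed-point argument.

Any single smooth positive density on $X$ can be generated with $\kappa=r$ by a triangular map. One might therefore hope to avoid Theorem 1 by letting $L$ depend on $\mu$. This fails on the full class. Call $\mu$ *$\kappa$-generable* if $\mu=f_\#p$ for some $f\in\bigcup_L\mathcal F_\kappa(L)$. Let $\kappa_{\min}$ be the least $\kappa$ for which every member of $\mathcal P_s$ is $\kappa$-generable.

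**Theorem 3.**

*(a) If $s<r$ and $\kappa<\kappa_*$, the $\kappa$-generable densities form a meagre subset of $\mathcal P_s$ in the $L^1$ metric.*

*(b) If $s=r$ and $k\ge2$, some member of $\mathcal P_s$ is not $kr$-generable.*

*Consequently, $\kappa_{\min}=\lfloor\kappa_*\rfloor+1$ if $\kappa_*$ is finite and not an integer, or if $s=r$ and $k\ge2$. If $\kappa_*=\infty$, no finite dimension suffices. In the remaining cases $\kappa_{\min}\in\{\kappa_*,\kappa_*+1\}$.*

For example, take Lipschitz decoders, $r=2$ and $s=1.3$, so that $\kappa_*=13/3$.

| Active dimensions | 2 (balanced) | 3 | 4 | 5 or more |
|---|---|---|---|---|
| $\mathcal E_\kappa(L)$ for large $L$ | $\Omega(L^{-2})$ | $\Theta(L^{-21/4})$ | $\Theta(L^{-28})$ | $0$ |

As $s$ decreases from $2$ to $1$, the threshold $\kappa_*=s/(s-1)$ takes every value above $2$. Hence every integer $N\ge3$ occurs as $\kappa_{\min}$ for data that two dimensions reconstruct perfectly.

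## 5. Under-Regularization with a Deterministic Encoder

The argument of Anonymous (n.d., Section 2) against redundancy is that a deterministic code in more than $r$ dimensions has a singular aggregate posterior. This is correct for Lipschitz encoders. If only the decoder is constrained, it is valid precisely when there are fewer than $k$ redundant dimensions.

Call a Borel map $g:X\to\mathbb R^\kappa$ an *exact encoder* for $f$ if $f(g(x))=x$ for $\mu$-almost every $x$.

**Theorem 4.** *Let $\mu\in\mathcal P_s$.*

*(a) If $r<\kappa<r+k$, then $g_\#\mu$ is singular with respect to $p$ for every $f\in\bigcup_L\mathcal F_\kappa(L)$ and every exact encoder $g$.*

*(b) If $\kappa\ge r+k$, $\mu$ is uniform and $L\ge L_0$, then some $f\in\mathcal F_\kappa(L)$ with $f_\#p=\mu$ has an exact encoder $g$ satisfying*

$$g_\#\mu\ll p,\qquad \mathrm{TV}(g_\#\mu,p)\le CL^{-1/k}. \tag{3}$$

*(c) If $\kappa>kr$, the decoder constructed for Theorem 2 has an exact encoder satisfying (3), for every $\mu\in\mathcal P_s$.*

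In (c), the codes fill a Cantor set that carries nearly all of the prior mass. The decoder is one-to-one on this set after removal of a null set.

## 6. Discussion

With a Gaussian prior and bounded decoder derivatives, the dimension needed to generate data can exceed the dimension needed to reconstruct it by an arbitrary amount. Pruning to $r$ active dimensions can then exclude every exact generator. A learned prior or a second-stage model changes the decoder class, and our sampling bounds then apply to the composite map from Gaussian noise to data.

We do not show that training finds our decoders, and their encoders are irregular. At $\kappa=kr$ we give no matching upper bound. At an integer threshold $\kappa=\kappa_*$, we decide exact generation only when $s=r$ and $k\ge2$.

## References

Anonymous. On the regularization balance in autoencoder-based generative models. ICML submission, n.d.

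Bates, S. M. Toward a precise smoothness hypothesis in Sard's theorem. *Proc. Amer. Math. Soc.*, 117, 1993.

Dahal, B., Havrilla, A., Chen, M., Zhao, T., and Liao, W. On deep generative models for approximation and estimation of distributions on manifolds. *NeurIPS*, 2022.

Issenhuth, T., Tanielian, U., Mary, J., and Picard, D. Unveiling the latent space geometry of push-forward generative models. *ICML*, 2023.

Kaufman, R. A singular map of a cube onto a square. *J. Differential Geom.*, 14, 1979.

Keleti, T., Máthé, A., and Zindulka, O. Hausdorff dimension of metric spaces and Lipschitz maps onto cubes. *Int. Math. Res. Not.*, 2014.

Kolmogorov, A. N. and Tikhomirov, V. M. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14, 1959.

Loomis, L. H. and Whitney, H. An inequality related to the isoperimetric inequality. *Bull. Amer. Math. Soc.*, 55, 1949.

Lu, Y., Zhu, X., He, T., and Wipf, D. Sparse autoencoders, again? *ICML*, 2025.

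Milman, E. Spectral estimates, contractions and hypercontractivity. *J. Spectral Theory*, 8, 2018.

Salmona, A., De Bortoli, V., Delon, J., and Desolneux, A. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.

Tanielian, U., Issenhuth, T., Dohmatob, E., and Mary, J. Learning disconnected manifolds: a no GAN's land. *ICML*, 2020.

Wang, K., Niu, H., Wang, Y., and Li, D. Deep generative models: complexity, dimensionality, and approximation. arXiv:2504.00820, 2025.

Whitney, H. A function not constant on a connected set of critical points. *Duke Math. J.*, 1, 1935.

Yang, Y., Li, Z., and Wang, Y. On the capacity of deep generative networks for approximating distributions. *Neural Networks*, 145, 2022.

Zheng, Y., He, T., Qiu, Y., and Wipf, D. Learning manifold dimensions with conditional variational autoencoders. *NeurIPS*, 2022.

---

# Supplementary Material

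For vectors, $|\cdot|$ is the maximum norm, and $B(y,\delta)$ is its closed ball. For sets, $|\cdot|$ is Lebesgue measure in the appropriate dimension. We identify absolutely continuous measures with their densities.

## A. Proof of Theorem 1

### A.1. Part (a)

Fix a nonzero smooth function $\varphi$ of mean zero, compactly supported in $(0,1)^r$, with $|\varphi|\le1/2$. Divide $X$ into $n=\delta^{-r}$ cubes with lower corners $y_i$. For $\omega\in\{\pm1\}^n$, set

$$\rho_\omega(y)=1+\sum_i\omega_i\varphi((y-y_i)/\delta).$$

These densities belong to $\mathcal P_s$. The Gilbert–Varshamov bound provides at least $e^{n/8}$ sign vectors at pairwise Hamming distance at least $n/4$. For any two of them, $\psi=\rho_\omega-\rho_{\omega'}$, extended by zero, is bounded by $1$ and is $C/\delta$-Lipschitz. It satisfies $\int\psi\,(\rho_\omega-\rho_{\omega'})\ge c_0:=\int\varphi^2$.

Suppose each $\rho_\omega$ is within $c_0/8$ in total variation of $(f_\omega)_\#p$ for some $f_\omega\in\mathcal F_\kappa(L)$. Then

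$$\int(\psi\circ f_\omega-\psi\circ f_{\omega'})\,dp\ge c_0/2.$$

Fix a cube $\Lambda$ with $p(\Lambda^c)\le c_0/8$. It follows that $\sup_\Lambda|f_\omega-f_{\omega'}|\ge c\delta$.

By Kolmogorov and Tikhomirov (1959), a subset of $\mathcal F_\kappa(L)$ that is $c\delta$-separated on $\Lambda$ has log-cardinality at most $C(L/\delta)^{\kappa/k}$ for small $\delta$. Since $\kappa/k<r$, this is eventually less than $n/8$, a contradiction. ∎

### A.2. The mass between clusters

**Lemma 1.** *Let $\kappa\ge2$ and $0<\theta\le1$. There are $c,n_0>0$, depending only on $r,k,\kappa,\theta$, with the following property. Suppose $n\ge n_0$, the balls $B(y_i,3\delta)$ for $1\le i\le n$ are disjoint, and $\mu(B(y_i,\delta))\ge\theta/n$ for each $i$. If $f\in\mathcal F_\kappa(L)$ and $\mathrm{TV}(f_\#p,\mu)\le\theta/4$, then*

$$f_\#p\Big(\bigcup_i B(y_i,3\delta)\setminus B(y_i,\delta)\Big)\ge c\min\{1,(\delta/L)^{1/k}n^{1/\kappa}\}.$$

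*Proof.* Put $t=(\delta/L)^{1/k}$ and fix a closed axis-parallel cube $\Lambda$ with $p(\Lambda^c)\le\theta/4$. Let $E_i$ and $U_i$ be the preimages in $\Lambda$ of $B(y_i,\delta)$ and $B(y_i,3\delta)$. Put $S_i=U_i\setminus E_i$.

We have $\sum_i(\theta/n-p(E_i))_+\le\theta/2$, so at least $n/3$ indices satisfy $p(E_i)\ge\theta/(4n)$. At most $n/6$ indices satisfy $|U_i|>6|\Lambda|/n$. Hence at least $n/6$ indices satisfy

$$|E_i|\ge c/n,\qquad |U_i|\le C/n.$$

Fix one of them.

Consider axis-parallel segments $\sigma$ joining opposite faces of $\Lambda$. Call $\sigma$ *trapped* if $\sigma\subset U_i$. We claim that every other segment satisfies

$$|\sigma\cap S_i|\ge c\min\{t,|\sigma\cap E_i|\}. \tag{4}$$

Let $v=f-y_i$ along $\sigma$, and let $J$ be a component of $\sigma\cap U_i$ that meets $E_i$. On an interval of length $\ell$, the Landau–Kolmogorov inequality states that

$$\|v'\|_\infty\le C\big(\ell^{-1}\|v\|_\infty+\ell^{k-1}\|v^{(k)}\|_\infty\big).$$

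Applying it to subintervals of $J$ of length $\ell=\min\{t,|J|\}$ gives $|v'|\le C\delta/\ell$ on $J$. Now $|v|=3\delta$ at an endpoint of $J$, and $|v|\le\delta$ somewhere in $J$. Thus $|J\cap S_i|\ge c\min\{t,|J|\}$. Summing over $J$ proves (4).

Call an untrapped segment *short* if $|\sigma\cap E_i|\le t$, and *long* otherwise. If at least half of $E_i$ lies on short segments, one direction accounts for a fraction $1/(2\kappa)$ of $E_i$. Integrating (4) in that direction gives $|S_i|\ge c/n$.

Otherwise, a set $E'\subset E_i$ of measure at least $c/n$ meets no short segment. By the inequality of Loomis and Whitney (1949), its projection onto some coordinate hyperplane has measure at least $|E'|^{1-1/\kappa}$. Trapped segments account for at most $C/n$ of this projection, which is less than half when $n\ge n_0$. The other segments are long, so (4) gives $|S_i|\ge ct\,n^{-1+1/\kappa}$.

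Sum over the chosen indices, and use the positive lower bound for the Gaussian density on $\Lambda$. ∎

### A.3. Part (b)

The assumption $kr\le\kappa<\kappa_*$ forces $s<r$ and $\kappa\ge2$. Divide $X$ into $n=2^{rj}$ dyadic cells with centers $y_i$, and put $\delta=n^{-1/s}$. For large $j$, each $B(y_i,3\delta)$ lies in the interior of its cell. Choose smooth probability densities $b_i\le\delta^{-r}$ supported in $B(y_i,\delta)$, and set

$$\rho_j=\frac12+\frac1{2n}\sum_i b_i. \tag{5}$$

A dyadic cube of side $\ell\ge2^{-j}$ has mass $\ell^r$. A smaller one has mass at most

$$\tfrac12\ell^r+\tfrac12\delta^s\min\{1,(\ell/\delta)^r\}\le\ell^s.$$

Hence $\rho_j\in\mathcal P_s$.

The shells in Lemma 1 have total $\rho_j$-mass at most $6^r\delta^{r-s}/2$. By that lemma with $\theta=1/2$, any decoder with error at most $1/8$ gives them mass at least

$$c\min\{1,\ L^{-1/k}\delta^{\eta}\,\delta^{r-s}\}. \tag{6}$$

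Choose the least $j$ with $cL^{-1/k}\delta^\eta\ge6^r$. Then $\delta\asymp L^{-1/(k|\eta|)}$. For large $L$, (6) is at least $6^r\delta^{r-s}$. Every decoder therefore has error at least $\min\{1/8,6^r\delta^{r-s}/2\}\ge cL^{-\alpha}$. ∎

## B. Proof of Theorem 2

We construct a decoder for the uniform prior on $[0,1]^\kappa$. Composing it with the coordinatewise Gaussian distribution function gives a decoder for $p$ and multiplies the derivative bound by at most a constant. Throughout, $\kappa>kr$. Thus $\kappa\ge r+1$, and $\kappa\ge r+2$ if $k\ge2$.

### B.1. Projecting the shells around a cube

Fix an $r\times\kappa$ matrix $P$ with positive entries and row sums one, any $r$ of whose columns are independent. A row-normalized Vandermonde matrix will do. Then $P[0,1]^\kappa\subset X$. A nonzero vector in the row space has at most $r-1$ zero entries, and a nonzero vector in $V=\ker P$ has at least $r+1$ nonzero entries. In particular, no coordinate vector lies in the row space.

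For an axis-parallel cube $R$, let $D(\zeta)$ be the distance from $\zeta$ to $R$. We measure it in the $\ell_\infty$ norm if $k=1$, and in the $\ell_{k+1}$ norm if $k\ge2$.

**Lemma 2.** *If $R$ has side at most one, the image of Lebesgue measure on $\{0<D\le1\}$ under $\zeta\mapsto(P\zeta,D(\zeta))$ has density at most $C$ on $\mathbb R^{r+1}$.*

*Proof.* If $k=1$, the region is covered by $2\kappa$ sets of bounded diameter on which $D=\pm\zeta_i+\text{const}$. Each linear map $\zeta\mapsto(P\zeta,\zeta_i)$ is onto, which proves the claim.

Let $k\ge2$. It suffices to treat each shell $\{t/2\le D\le t\}$ with $t\le1$. Dilate by $1/t$, so that the shell becomes $\Sigma=\{1/2\le D\le1\}$ around a cube of side at most $1/t$. We must now bound the density by $Ct^{-(\kappa-r-1)}$. On $\Sigma$ we may replace $D$ by the convex function $N=D^{k+1}$.

Let $v$ be $\zeta$ minus its nearest point in the cube. Then

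$$\partial_iN=(k+1)\operatorname{sign}(v_i)|v_i|^k,\qquad \nabla^2N=k(k+1)\operatorname{diag}(|v_i|^{k-1}).$$

If $\nabla N\perp V$ at a point of $\Sigma$, then $\nabla N$ is a nonzero vector in the row space. So $v$ has at most $r-1$ zeros, and $\nabla^2N$ is positive definite on $V$.

The vector $v$ ranges over a fixed compact set, and both derivatives are uniformly Lipschitz near $\Sigma$. We can therefore cover $\Sigma$, with bounded overlap, by closed balls of a fixed small radius on each of which one of the following holds:

1. The derivative of $N$ along some fixed unit vector of $V$ is at least $c$.
2. The Hessian of $N$ on $V$ is at least $cI$.

Intersect such a ball with a fiber of $P$, which has dimension $b=\kappa-r\ge2$. We show that the image under $N$ of volume on this slice has bounded density. In case 1 this follows from Fubini's theorem.

In case 2, let $M(u)$ be the volume of the part of the slice on which $N$ exceeds its minimum over the slice by at most $u$. Strong convexity gives $M(u)\le Cu^{b/2}$. Contraction towards the minimizer gives $M(u')\le(u'/u)^bM(u)$ for $u'\ge u>0$. Thus $M$ is continuous at zero and locally Lipschitz on $u>0$, with

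$$M'(u)\le bM(u)/u\le Cu^{b/2-1}.$$

This is bounded on the bounded range of $u$ in question.

Finally, $\Sigma$ lies within distance $O(1)$ of the cube's $2\kappa$ facet hyperplanes, and $V$ is transverse to each of them. The balls meeting a given fiber therefore lie within distance $O(1)$ of $2\kappa$ discs of dimension $b-1$ and radius $O(1/t)$. There are at most $Ct^{-(b-1)}$ such balls, as required. ∎

We also need a cutoff. Take $R=[\tau,1-\tau]^\kappa$ with $0<\tau\le1/(4\kappa)$. Outside $R$ we have $|\nabla^j(D^k)|\le CD^{k-j}$ almost everywhere for $j\le k$. For $k\ge2$ this follows from the chain rule and $|\nabla^jN|\le CD^{k+1-j}$. The derivatives of order below $k$ vanish continuously at $R$, so $D^k$ has bounded weak derivatives of order $k$.

Fix a smooth $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=0$, $\psi(u)\ge\min\{u,1\}$, and $\psi=1$ on $[1/2,\infty)$. Set $\chi_\tau=\psi((D/\tau)^k)$. This function vanishes on $R$ and equals one near the boundary of the unit cube. On the unit cube,

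$$|\nabla^j\chi_\tau|\le C\tau^{-j}\quad(j\le k),\qquad \chi_\tau\ge c(D/\tau)^k. \tag{7}$$

### B.2. A decoder for each trial density

Fix $\mu\in\mathcal P_s$ with density $\rho$, and let

$$\mathcal S=\Big\{\nu\in L^1(X):\ \int\nu=1,\ \ \rho/2\le\nu\le2\rho\Big\}.$$

This convex set is compact and metrizable in the weak topology of $L^1$. For $\lambda>0$ and a sufficiently large constant $C_1$, define on $X$

$$W(y)=C_1\lambda\sum_{\delta\in\{1,1/2,1/4,\dots\}}\delta^{1/k-r}\,\mu(B(y,2\delta))^{1-1/\kappa}.$$

Write $W_\delta$ for the term at scale $\delta$, including the prefactor, and put $\kappa'=\kappa/(\kappa-1)$. Condition (1) and the bound $\int\mu(B(y,2\delta))\,dy\le(4\delta)^r$ give

$$\|W_\delta\|_\infty\le C\lambda\delta^\eta,\qquad \|W_\delta\|_{\kappa'}\le C\lambda\delta^{1/k-r/\kappa}. \tag{8}$$

Since $\kappa>kr$, the second bound is summable, so $W\in L^1(X)$.

**Lemma 3.** *For $0<\lambda\le c$ and each $\nu\in\mathcal S$, there are a map $f_\nu:[0,1]^\kappa\to X$ and a compact set $K_\nu$ with the following properties. Here $m_\nu$ and $w_\nu$ denote the images under $f_\nu$ of Lebesgue measure on $K_\nu$ and on its complement.*

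1. *The derivatives of $f_\nu$ up to order $k$ are bounded by $C\lambda^{-k}$.*
2. *We have $(1-C\lambda)\nu\le m_\nu\le\nu$, and $f_\nu$ is injective on a Borel subset of full measure in $K_\nu$.*
3. *We have $w_\nu\le W$.*
4. *The maps $\nu\mapsto m_\nu$ and $\nu\mapsto w_\nu$ are weakly continuous in $L^1$.*

*Proof.* **Construction.** Let $H:[0,1]\to X$ be the Hilbert curve, or the identity if $r=1$. For each $j$, it maps the closed dyadic intervals of length $2^{-rj}$ onto the dyadic cubes of side $2^{-j}$, in one-to-one correspondence. It therefore preserves measure, is injective off a null set, and satisfies $|H(u)-H(u')|\le4|u-u'|^{1/r}$.

Let $G$ be the inverse of $u\mapsto\int_0^u\nu\circ H$. Since $\nu\ge1/4$, this is a $4$-Lipschitz increasing homeomorphism of $[0,1]$. The map $h=H\circ G$ pushes Lebesgue measure to $\nu$ and is injective off a null set.

Consider the tree of closed intervals obtained by repeatedly dividing $[0,1]$ into $2^\kappa$ equal parts. For an interval $I$ of generation $n$, let $I'$ be its parent and let $x_I$ be the value of $h$ at its left endpoint. Put

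$$a_I=\min\{1,4|G(I)|^{1/r}\},\qquad \tau_I=\lambda2^na_{I'}^{1/k},$$

with $\tau_I=0$ at the root. Then

$$\operatorname{diam}h(I)\le a_I\le a_{I'}\le C2^{-n\kappa/r},\qquad \tau_I\le C\lambda2^{-n(\kappa/(kr)-1)}. \tag{9}$$

Assign to $I$ a closed outer cube $O_I$ of side $\ell_I$ and a concentric closed inner cube $R_I$ of side $(1-2\tau_I)\ell_I$. At the root, both are $[0,1]^\kappa$. The outer cubes of the children of $I$ are the $2^\kappa$ half-size subcubes of $R_I$, taken in a fixed order. By (9), both cubes of $I$ have side between $(1-C\lambda)2^{-n}$ and $2^{-n}$.

Call $O_I\setminus R_I$ the *wall* of $I$. The walls are disjoint up to null sets. Let $K=K_\nu$ be the complement of their union. Equivalently, $K$ is the intersection over $n$ of the union of the inner cubes of generation $n$.

Let $\zeta_I$ be the rescaling of $O_I$ onto the unit cube. On $O_I$ define

$$F_I=(1-a_I)x_I+a_IP\zeta_I.$$

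This map takes values in $X$, within distance $2a_I$ of every point of $h(I)$. For $I$ other than the root, put $\chi_I=\chi_{\tau_I}\circ\zeta_I$. Set $u_I=(1-\chi_I)(F_I-F_{I'})$ on $O_I$ and $u_I=0$ elsewhere. Define

$$f=f_\nu=F_{\rm root}+\sum_I u_I.$$

On the wall of $I$, the sum telescopes to

$$f=(1-\chi_I)F_I+\chi_IF_{I'}. \tag{10}$$

**Property 1.** On $O_I$, the affine map $F_I-F_{I'}$ has size at most $4a_{I'}$ and gradient at most $C2^na_{I'}$. Also $\tau_I\ell_I\asymp\lambda a_{I'}^{1/k}$ and $2^n\le(\tau_I\ell_I)^{-1}$. So (7) gives

$$|\nabla^ju_I|\le C\lambda^{-j}a_{I'}^{\,1-j/k}\qquad(j\le k).$$

For $j<k$, these bounds are summable over generations by (9). For $j=k$, almost every point lies in at most one wall, which contributes at most $C\lambda^{-k}$. On $R_I$, the derivative $\nabla^ku_I$ vanishes if $k\ge2$. If $k=1$, it is at most $C2^{-n(\kappa/r-1)}$ there, which is summable. The partial sums therefore obey the claimed bounds, and so does their uniform limit.

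**Property 2.** A point $z\in K$ determines a nested sequence of intervals, which shrinks to a point $\pi(z)$. We have $f(z)=\lim F_I(z)=h(\pi(z))$. The map $\pi$ is injective off a countable set.

The bounds on side lengths, applied to all descendants of $I$, give $(1-C\lambda)|I|\le|K\cap R_I|\le|I|$. Hence $\pi$ pushes Lebesgue measure on $K$ to a density between $1-C\lambda$ and $1$. Composing with $h$ proves both assertions.

**Property 3.** On the wall of $I$, write $\zeta=\zeta_I$ and $a=(1-\chi_I)a_I+\chi_Ia_{I'}$. Both $\chi_I$ and $a$ are functions of $D(\zeta)$ alone. Since $\ell_I/\ell_{I'}\ge1/4$, equation (10) has the form

$$f=b(D)+\tilde a(D)\,P\zeta,\qquad \tilde a\ge a/4,$$

with $b$ a vector and $\tilde a$ a scalar. Moreover, $f$ is within $2a$ of every point of $h(I)$.

Fix a dyadic $\delta\le1$ and consider the part of this wall where $\delta/2<a\le\delta$. There $\chi_I\le\delta/a_{I'}$, so (7) gives

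$$D\le C\tau_I(\delta/a_{I'})^{1/k}=C\lambda2^n\delta^{1/k}.$$

By Lemma 2, the image of this part has density at most

$$C\,\ell_I^\kappa\cdot\lambda2^n\delta^{1/k}\cdot\delta^{-r}\le C\lambda\,\delta^{1/k-r}|I|^{1-1/\kappa}. \tag{11}$$

It contributes at a point $y$ only if $h(I)\subset B(y,2\delta)$ and $a_{I'}>\delta/2$.

For fixed $y$ and $\delta$, only $O(1)$ intervals of each generation contribute. Indeed, $H^{-1}(B(y,2\delta))$ is covered by at most $6^r$ intervals of length $\delta^r$. For each contributing $I$, the interval $G(I')$ meets this set and has length at least $c\delta^r$. Distinct parents in one generation give intervals with disjoint interiors, so there are only $O(1)$ of them.

Each contributing $I$ also satisfies $|I|\le\nu(B(y,2\delta))\le2\mu(B(y,2\delta))$. Summing a geometric series over generations gives

$$\sum_{I\text{ contributing}}|I|^{1-1/\kappa}\le C\mu(B(y,2\delta))^{1-1/\kappa}.$$

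Summing (11) over $I$ and $\delta$ now gives $w_\nu\le W$.

**Property 4.** Suppose $\nu_j\to\nu$ weakly. The functions $u\mapsto\int_0^u\nu_j\circ H$ converge pointwise, so their $4$-Lipschitz inverses converge uniformly. For each fixed $I$, the parameters $x_I,a_I,\tau_I$ and both cubes then converge.

By (9), the tails of the series for $f$ and the total volume of the walls of late generations are uniformly small. Hence $f_{\nu_j}\to f_\nu$ uniformly and $|K_{\nu_j}\triangle K_\nu|\to0$. It follows that $m_{\nu_j}\to m_\nu$ and $w_{\nu_j}\to w_\nu$ against continuous test functions. These densities are dominated by the integrable functions $2\rho$ and $W$, so they also converge weakly in $L^1$. ∎

### B.3. Compensating for the walls

Put $\Omega=\{W>1/8\}$ and $e_\nu=\int_\Omega w_\nu$. Property 2 gives $e_\nu\le\int w_\nu\le C\lambda$, which is at most $1/4$ for small $\lambda$. Define

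$$T(\nu)=(1-e_\nu)\rho+(\nu-m_\nu)-w_\nu1_{\Omega^c}.$$

Its integral is one. Since $\rho\ge1/2$ and $0\le\nu-m_\nu\le C\lambda\rho$,

$$\rho/2\le\tfrac34\rho-\tfrac18\le T(\nu)\le(1+C\lambda)\rho\le2\rho.$$

Thus $T$ is a weakly continuous self-map of the compact convex set $\mathcal S$. The Schauder–Tychonoff theorem gives a fixed point. Dropping subscripts at this point, the generated density is

$$m+w=(1-e)\rho+w1_\Omega. \tag{12}$$

Its total variation distance from $\rho$ is at most $e\le\int_\Omega W$.

Choose $\lambda=CL^{-1/k}$, so that the decoder for the Gaussian prior lies in $\mathcal F_\kappa(L)$. If $\eta>0$, then (8) gives $W\le C\lambda$. For large $L$ the set $\Omega$ is empty, and the error is zero.

If $\eta\le0$, choose $\delta_0$ so that $\sum_{\delta>\delta_0}W_\delta\le1/16$. By (8), we may take $\delta_0\asymp\lambda^{1/|\eta|}$ if $\eta<0$, and $\delta_0=\exp(-c/\lambda)$ if $\eta=0$. On $\Omega$, the remaining sum $W'=\sum_{\delta\le\delta_0}W_\delta$ exceeds $1/16$, so $W\le2W'\le C(W')^{\kappa'}$ there. Minkowski's inequality and (8) give

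$$e\le C\big(\lambda\,\delta_0^{1/k-r/\kappa}\big)^{\kappa'}.$$

For $\eta=0$, this is at most $C\exp(-cL^{1/k})$. For $\eta<0$, use $\lambda\asymp\delta_0^{-\eta}$ and

$$-\eta+1/k-r/\kappa=(r-s)/\kappa'$$

to obtain $e\le C\delta_0^{r-s}\le CL^{-\alpha}$.

Finally, return to the Gaussian prior. By (12), $\mu\ll f_\#p$. Let $q(\cdot|x)$ be the conditional law of $z\sim p$ given $f(z)=x$. Reconstruction is then perfect, and

$$\frac{d\bar q}{dp}=\frac{d\mu}{d f_\#p}\circ f.$$

Hence $\mathrm{TV}(\bar q,p)=\mathrm{TV}(f_\#p,\mu)$. ∎

## C. Proof of Theorem 3

Adding ignored coordinates shows that $\kappa$-generability is monotone in $\kappa$.

**Part (a).** If $kr=1$, then $\kappa_*=1$ and there is nothing to prove. Otherwise $2\le kr<\kappa_*$, so we may assume $\kappa\ge kr$.

The set $\mathcal P_s$ is closed and convex in $L^1$. By the Arzelà–Ascoli theorem, its members generated by $\mathcal F_\kappa(L)$ form a closed subset. We show that this subset has empty interior.

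Averaging a density over the cells of a fine dyadic grid preserves (1) and the lower bound $1/2$. So bounded densities are dense in $\mathcal P_s$. Take a bounded $\rho\in\mathcal P_s$ and a small $\theta>0$, and consider $(1-2\theta)\rho+2\theta\rho_j$, with $\rho_j$ from (5).

This density is within $4\theta$ of $\rho$ in $L^1$. It gives mass at least $\theta/n$ to each cluster and total mass $O(\delta^{r-s})$ to the shells. If it were generated by $\mathcal F_\kappa(L)$, Lemma 1 would bound the shell mass below by (6), with $c$ depending on $\theta$. Since $\eta<0$ and $s<r$, this is impossible for large $j$.

Taking the union over integer $L$ proves (a). By Baire's theorem, densities that are not $\kappa$-generable exist.

**Part (b).** Let $\kappa=kr$. Choose a compact nowhere dense set $\Gamma\subset[0,1]$ with $|\Gamma|^r=1/(2r)$, and set

$$\rho=\tfrac12+r\,1_{\Gamma^r}\in\mathcal P_r.$$

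Suppose $f_\#p=\rho$ with $f\in\mathcal F_\kappa(L)$. Since $k\ge2$, the map $f$ is $C^1$.

We first show, by the usual covering argument for Sard's theorem, that $Z=\{\nabla f=0\}$ is null. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Applying this repeatedly, and then Taylor's theorem, gives $f(z+v)-f(z)=o(|v|^k)$ for almost every $z\in Z$.

Fix a bounded cube and $\varepsilon>0$. Consider the points of that cube where $|f(z+v)-f(z)|\le\varepsilon|v|^k$ for all $|v|\le t$. They are covered by $O(t^{-\kappa})$ cubes of side $t$, so their image has measure $O(t^{-\kappa}(\varepsilon t^k)^r)=O(\varepsilon^r)$. These sets increase as $t\downarrow0$. Letting $t\to0$ and then $\varepsilon\to0$ shows that almost all of $Z$ maps into a null set. Since $f_\#p$ is absolutely continuous, $p(Z)=0$.

Let $\sigma_i$ be the image under $f$ of $p$ restricted to $\{\nabla f_i\ne0\}$. Then $\sigma_i\le\mu\le\sum_i\sigma_i$. Fix an open box $U$ in the other $r-1$ coordinates, with $|U|=1$ if $r=1$. The measure

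$$J\mapsto\sigma_i\{y:\ y_i\in J,\ y_{-i}\in U\}$$

is the image of a continuous density on an open set under a $C^1$ submersion. By a partition of unity, its density is a countable sum of nonnegative continuous functions, and so is lower semicontinuous.

This density is at most $|U|/2$ almost everywhere on the dense open set $\mathbb R\setminus\Gamma$. The set where it exceeds $|U|/2$ is open, and must therefore be empty. Thus $\sigma_i$ has density at most $1/2$. Summing over $i$ gives $\rho\le r/2$, which is false on $\Gamma^r$.

The claims about $\kappa_{\min}$ follow from (a), (b) and Theorem 2. When $s=r$ and $k=1$, we also use that a Lipschitz image of $\mathbb R^\kappa$ is null in $\mathbb R^r$ for $\kappa<r$. ∎

## D. Proof of Theorem 4

**Part (a).** Bates (1993) proved that, for $\kappa>r$, the critical values of a $C^{\kappa-r,1}$ map $\mathbb R^\kappa\to\mathbb R^r$ form a null set. This applies because $\kappa-r\le k-1$. Hence $g_\#\mu$ is carried by the set of regular points $z$ of $f$ that satisfy $g(f(z))=z$.

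This Borel set meets each fiber of $f$ at most once. Near a regular point, $f$ is a coordinate projection in suitable $C^1$ coordinates, with fibers of positive dimension. The set is therefore null by Fubini's theorem.

**Part (c).** Work with the uniform prior and the fixed point of Section B.3. By Lemma 3, $f$ is injective on a Borel set $K_0$ of full measure in $K$, and $m>0$ almost everywhere on $X$. By the Lusin–Souslin theorem, $g=(f|_{K_0})^{-1}$ is Borel. It is defined almost everywhere on $X$, and we extend it by a constant.

The measure $g_\#\mu$ has density $(\rho/m)\circ f$ on $K_0$ and zero elsewhere. Equation (12) gives $\rho-m=e\rho+w1_{\Omega^c}\ge0$, so this density is at least one almost everywhere on $K_0$. Its total variation distance from the uniform prior is therefore $1-|K|\le C\lambda$. Applying the Gaussian quantile function in each coordinate gives (3).

**Part (b).** Apply (c) and Theorem 2 to the uniform distribution on $[0,1]$, with data dimension and concentration exponent both equal to one. Use $\kappa-r+1>k$ latent dimensions. The threshold in this case is $k$, so generation is exact and (3) holds.

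Generate each of the other $r-1$ data coordinates from its own latent coordinate by the Gaussian distribution function, and encode it by the inverse function. The product model has the stated properties. ∎
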